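\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\T}{\top}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bb}{\bm\beta}
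\newcommand{\bGamma}{\bm\Gamma}\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bPsi}{\bm\Psi}\newcommand{\bXi}{\bm\Xi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\ave}{ave}

\title{\bf Learning the structural dimension of random central subspaces from small clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random effects sufficient dimension reduction each cluster has its own central subspace, which cannot be estimated consistently when cluster sizes are bounded. We ask whether the dimension of these subspaces can still be learned when the clusters share no parameters at all. For the principal fitted components model, we show that a bounded polynomial in the sample canonical correlations of a cluster has mean exactly zero if its structural dimension is at most $d$, and positive mean otherwise, whatever its subspace, coefficients and error covariance. This gives finite-sample tests and a consistent estimator of the dimension. By contrast, no deterministic penalty makes the summed information criteria now used for this purpose consistent. With $n$ clusters of size $m$, the minimax signal strength needed to detect a $(d+1)$th direction is $m^{-1/2}n^{-1/(4d+4)}$, and we determine how it improves with the strength of the other directions. Against weak signals, our studentized test attains the exact asymptotic maximin power among affine invariant tests. Finally, with $p$ predictors and $r$ basis functions, consistent testing against all random effects distributions is possible if and only if $m\ge r+d+2$, and by an affine invariant test if and only if $m\ge\max(p,r)+d+2$.
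\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces $p$ predictors by a few linear combinations that carry all their information about a response \citep{li1991}. The number of combinations required is the structural dimension. For independent observations, determining it is usually a matter of finding the rank of one consistently estimable matrix, and there is a long line of asymptotic tests for doing so \citep{anderson1951,bura2001,cook2008,chen2019}. In finite samples, the null distribution of the likelihood ratio test depends on the unknown nonzero canonical correlations \citep{nielsen1999}.

For clustered data, \citet{nghiem2024} introduced the random effects principal fitted components (RPFC) model, in which every cluster draws its central subspace from a distribution on a Grassmann manifold. The structural dimension determines that manifold, and they choose it before fitting the random effects. The criterion that does best in their simulations fits each cluster separately and adds up the values of AIC. They leave its theory open, and also raise the possibility that the dimension varies between clusters. Their procedure suggests a more basic question: \emph{can many small clusters reveal the dimension of their central subspaces, when none of the subspaces can be estimated and no parameter is shared?}

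The closest tests we know of let a low-rank matrix vary, but need it to be locally estimable. \citet{larsson2001} average likelihood ratio statistics for rank over a heterogeneous panel of long time series. \citet{reiss2023} and \citet{steck2026} test the maximal rank of a time-varying covariance matrix. They use regularity in time, and find that a spectral gap improves the detection rate. In our setting there are no neighboring clusters to borrow from, and a small-sample bias in each cluster accumulates in the sum. This is an incidental parameter problem \citep{neyman1948}. The general remedy is a moment condition free of the incidental parameters \citep{bonhomme2012}. Here we need one that holds for all coefficient matrices of rank at most $d$ and all error covariances. It must also fail in the same direction under every alternative, so that clusters cannot cancel.

In this article, we give such a moment condition and show that the resulting tests are optimal in their detection rate, in their local power among invariant tests, and in the cluster size they require. The polynomial involved is classical: up to scale it is one of the generalized Jacobi polynomials of \citet{james1974}, although we do not use that theory. Expected characteristic polynomials of noncentral Wishart matrices go back to \citet{dewaal1972}, and \citet{marcus2022} computes them for the matrix pairs that arise in canonical correlation analysis. Those results concern the numerator of our statistic, whereas boundedness and affine invariance require a ratio of determinants. To our knowledge, the use of this ratio as an exact moment condition for rank, and the three optimality results, are new.

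Section~\ref{sec:model} sets up the model and shows why summed information criteria fail. Section~\ref{sec:test} gives the statistic and the procedures based on it, and Section~\ref{sec:opt} establishes their optimality. Section~\ref{sec:ext} treats mixed predictors and departures from the model, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials.

\section{Cluster-specific structural dimensions}\label{sec:model}

For cluster $i=1,\dots,n$ and observation $j=1,\dots,m_i$, let $y_{ij}$ be the response and $\bX_{ij}\in\mathbb R^p$ the predictors. Let $\mathbf f_{ij}\in\mathbb R^r$ be known basis functions of the response, centered within the cluster, and assume the $m_i\times r$ matrix $\bF_i$ with rows $\mathbf f_{ij}^\T$ has rank $r$. Conditionally on the responses, we consider the model
\begin{equation}\label{eq:model}
\bX_{ij}=\bm\mu_i+\bGamma_i\bC_i\mathbf f_{ij}+\bm\varepsilon_{ij},\qquad \bm\varepsilon_{ij}\sim N_p(\bm0,\bDelta_i)\text{ independently}.
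\end{equation}
Here $\bGamma_i\in\mathbb R^{p\times d_i}$ is semi-orthogonal, $\bC_i\in\mathbb R^{d_i\times r}$ has rank $d_i$, and $\bDelta_i$ is positive definite. Writing $[\bA]$ for the column space of $\bA$, the $i$th central subspace is $\bDelta_i^{-1}[\bGamma_i]$. The integers $p$ and $r$ are fixed throughout.

Unless stated otherwise, the cluster parameters are arbitrary constants. Random effects with any joint distribution are then covered by conditioning. In particular, the RPFC model is the case where $d_i$, $\bC_i$ and $\bDelta_i$ do not depend on $i$, and $\bGamma_i=\operatorname{Exp}_{[\bGamma_0]}(\bV_i)$ for matrix normal tangent vectors $\bV_i$ with row covariance $\bm\Sigma$.

We wish to estimate $d^*=\max_id_i$ and to test
\[
H_d:\quad d_i\le d\quad\text{for all }i .
\]
Let $\bB_i=\bGamma_i\bC_i$. The signal in cluster $i$ is measured by the eigenvalues $\lambda_{i1}\ge\dots\ge\lambda_{ip}$ of $\bDelta_i^{-1}\bB_i\bF_i^\T\bF_i\bB_i^\T$, of which exactly $d_i$ are positive. Let $\rho_{i1}\ge\rho_{i2}\ge\cdots$ be the sample canonical correlations between $\bX_{ij}$ and $\mathbf f_{ij}$ within cluster $i$. We call a procedure \emph{invariant} if it is unchanged when a separate nonsingular affine map is applied to the predictors of each cluster. The $\rho_{ij}$ are invariant.

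For equal cluster sizes $m$, the separate AIC and BIC of \citet{nghiem2024} minimize over $w$ a criterion of the form
\begin{equation}\label{eq:ic}
m\sum_{i=1}^n\sum_{j=1}^w\log(1-\rho_{ij}^2)+\kappa_n(w),
\end{equation}
where $\kappa_n$ is a deterministic penalty; see \citet{cook2008} for the maximized likelihood.

\begin{proposition}\label{prop:ic}
Let $1\le d<\min(p-1,r)$, $m_i=m\ge p+r+1$ and $\bF_i^\T\bF_i=\bI_r$. For every sequence of penalties $\kappa_n$, there is an RPFC model of dimension $d$ or $d+1$ under which the minimizer of \eqref{eq:ic} is inconsistent as $n\to\infty$.
\end{proposition}

The reason is that the average gain in log-likelihood from a spurious $(d+1)$th direction, when $d$ strong directions are present, exceeds the gain from a true one when all directions are weak. A correction must therefore involve the larger canonical correlations too.

\section{An exact moment condition for the dimension}\label{sec:test}

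Consider one cluster and drop its index. Let $\ff aj=a(a-1)\cdots(a-j+1)$. Let $e_j$ denote the $j$th elementary symmetric function of a vector, or of the eigenvalues of a matrix, with $e_0=1$. For
\begin{equation}\label{eq:size}
1\le k\le\min(p,r),\qquad m\ge\max(p,r)+k+1,
\end{equation}
define
\begin{equation}\label{eq:T}
T_k=\frac1{\ff{(m-r-1)}k}\sum_{j=0}^k(-1)^{k-j}\,
\frac{\ff kj\,\ff{(m-k)}j\,\ff{(p-j)}{k-j}}{\ff rj}\;e_j(\rho_1^2,\rho_2^2,\dots).
\end{equation}
Thus $T_1$ is a centered and scaled Pillai trace, and $T_2$ is a positive multiple of
\[
\frac{2(m-2)(m-3)}{r(r-1)}\sum_{j<l}\rho_j^2\rho_l^2-\frac{2(m-2)(p-1)}r\sum_j\rho_j^2+p(p-1).
\]

\begin{theorem}\label{thm:mean}
Assume \eqref{eq:model} and \eqref{eq:size}. Then $|T_k|\le1$, and the following hold.
\begin{enumerate}
\item[(a)] If the structural dimension of the cluster is less than $k$, then $E(T_k)=0$.
\item[(b)] If it is at least $k$, then
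\[
E(T_k)\ge\binom rk^{-1}\Big(\frac{m-p-k}{m+3}\Big)^{p-k}\prod_{j=1}^k\frac{\lambda_j}{m+3+\lambda_j}>0 .
\]
\item[(c)] We have $E(T_k)\le\gamma(1+\lambda_1)^pe_k(\bm\lambda)$, and $E(T_k)=\{\gamma+o(1)\}e_k(\bm\lambda)$ as $\lambda_1\to0$, where
\[
\gamma=\binom rk^{-1}\frac{\ff{(m-p-1)}k}{\ff{(m+1)}k\,\ff{(m-k-1)}k}.
\]
\end{enumerate}
\end{theorem}

Part (a) involves no approximation. It holds whether the first $k-1$ directions are strong, weak or absent, so no bias accumulates over clusters.

\subsection{Testing and estimation procedures}

Let $T_{ik}$ be the statistic \eqref{eq:T} for cluster $i$. To test $H_d$ with $d<\min(p,r)$, we take $k=d+1$ and use the following conditions.

\begin{condition}\label{c1}
For all $i$, $m_i\ge\max(p,r)+d+2$.
\end{condition}
\begin{condition}\label{c2}
The cluster sizes are bounded as $n\to\infty$.
\end{condition}

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

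\begin{corollary}\label{cor:test}
Assume Condition \ref{c1} and let $k=d+1$.
\begin{enumerate}
\item[(a)] For every $n$, rejecting $H_d$ when $\sum_iT_{ik}>\{2n\log(1/\alpha)\}^{1/2}$ gives a test of level $\alpha$.
\item[(b)] Under Condition \ref{c2}, $W_n=\sum_iT_{ik}\big/(\sum_iT_{ik}^2)^{1/2}$ converges in distribution to $N(0,1)$, uniformly over $H_d$.
\item[(c)] Under Condition \ref{c2}, the test in (a) and the test $W_n>z_\alpha$ both have power tending to one whenever $n^{-1/2}\sum_i\prod_{j\le k}\min(\lambda_{ij},1)\to\infty$.
\end{enumerate}
\end{corollary}

The test in (a) is conservative, so $W_n$ is the natural choice in practice. Exact size can be had by randomizing. If cluster $i$ tosses a coin with success probability $(1+T_{ik})/2$, the number of successes is $\mathrm{Binomial}(n,1/2)$ at every point of $H_d$, and is stochastically larger under every alternative.

To estimate the dimension, set $T_{ik}=0$ for clusters too small to satisfy \eqref{eq:size}, and let
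\[
\widehat d=\max\Big\{1\le k\le\min(p,r):\ \sum_iT_{ik}>2(n\log n)^{1/2}\Big\},\qquad\max\emptyset=0 .
\]

\begin{corollary}\label{cor:est}
We always have $P(\widehat d>d^*)\le\min(p,r)/n^2$. If Condition \ref{c2} holds, all $m_i\ge\max(p,r)+d^*+1$, and $(n\log n)^{-1/2}\sum_i\prod_{j\le d^*}\min(\lambda_{ij},1)\to\infty$, then $P(\widehat d=d^*)\to1$.
\end{corollary}

In the RPFC model, $\lambda_{id^*}\ge\lambda_{\min}(\bC\bC^\T)\lambda_{\min}(\bF_i^\T\bF_i)/\lambda_{\max}(\bDelta)$ whatever the value of $\bGamma_i$. The signal condition therefore holds for every $\bGamma_0$ and $\bm\Sigma$, provided $\lambda_{\min}(\bF_i^\T\bF_i)$ is bounded away from zero in a fixed positive fraction of the clusters. In particular, $\widehat d$ is consistent in all the models of Proposition~\ref{prop:ic}.

\section{Optimality theory}\label{sec:opt}

Throughout this section, $1\le d<\min(p,r)$ and $k=d+1$.

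\subsection{The detection boundary}

Fix thresholds $t_{i1}\ge\dots\ge t_{ik}>0$ with $t_{ik}\le1$. Let $\mathcal A$ be the set of parameters in \eqref{eq:model} with $\lambda_{ij}\ge t_{ij}$ for all $i$ and all $j\le k$. Define
\[
\mathcal R_n=\inf_\varphi\Big\{\sup_{H_d}E(\varphi)+\sup_{\mathcal A}E(1-\varphi)\Big\},\qquad
Q_n=\sum_{i=1}^n\prod_{j=1}^{d+1}\min(t_{ij},1)^2,
\]
where the infimum is over all tests, invariant or not.

\begin{theorem}\label{thm:rate}
Assume Condition \ref{c1}. There are constants $c,C>0$, depending only on $p$ and $r$, such that for all $n$, cluster sizes and thresholds,
\[
1-\{1-\exp(-CQ_n)\}^{1/2}\le\mathcal R_n\le2\exp(-cQ_n).
\]
Hence $\mathcal R_n\to0$ if and only if $Q_n\to\infty$, and $\mathcal R_n\to1$ if $Q_n\to0$. The lower bound remains true when it is known that $\bm\mu_i=\bm0$, $\bDelta_i=\bI_p$, and that all clusters have the same dimension, either $d$ or $d+1$.
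\end{theorem}

To interpret this result, let $m_i=m$, which may grow with $n$, and let $\bF_i^\T\bF_i=m\bI_r$. Suppose the alternative requires $d+1$ singular values of each $\bDelta_i^{-1/2}\bB_i$ to be at least $\delta$. Then $t_{ij}=m\delta^2$, and the detection boundary is
\[
\delta\asymp m^{-1/2}\,n^{-1/(4d+4)} .
\]
The usual rate for a coefficient matrix common to all clusters is $(mn)^{-1/2}$. Heterogeneity thus leaves the role of the cluster size intact, but makes additional clusters less useful with each extra dimension. If $u\le d$ of the directions are strong enough to be seen within a cluster, meaning $t_{iu}\ge1$, the boundary for the others improves to $m^{-1/2}n^{-1/\{4(d+1-u)\}}$.

The upper bound is attained by a weighted sum of the statistics \eqref{eq:T}, computed from a fixed number of residual degrees of freedom per cluster. When the thresholds do not depend on $i$ the weights are equal, so the boundary is attained without knowing the thresholds.

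\subsection{Exact local power}

For a fixed cluster size, the studentized test also has the best constant. Let $\sigma_0^2$ be the variance of $T_k$ when $\bB=\bm0$, and for $h>0$ define the class of weak alternatives
\[
\mathcal A_n(h)=\Big\{\max_i\lambda_{i1}\le1/\log n,\quad n^{-1/2}\sum_ie_k(\bm\lambda_i)\ge h\Big\}.
\]

\begin{theorem}\label{thm:sharp}
Let $m_i=m$ be fixed and satisfy Condition \ref{c1}. Every sequence of invariant tests with $\limsup_n\sup_{H_d}E(\varphi_n)\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\mathcal A_n(h)}E(\varphi_n)\le\Phi(h\gamma/\sigma_0-z_\alpha).
\]
For the test $W_n>z_\alpha$, the infimum converges to the right-hand side.
\end{theorem}

\subsection{The smallest informative cluster}

Finally, we show that Condition~\ref{c1} cannot be weakened. Let $m_i=m$ and $\bF_i^\T\bF_i=\bI_r$, and let $(\bm\mu_i,\bB_i,\bDelta_i)$ be independent draws from an unknown distribution $\Pi$. Write $d(\Pi)$ for the largest rank that $\bB_i$ takes with positive probability.

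\begin{theorem}\label{thm:size}
\begin{enumerate}
\item[(a)] If $m\le r+d+1$, there are $\Pi_0$ and $\Pi_1$, with $d(\Pi_0)=d$ and $d(\Pi_1)=d+1$, under which the data have the same distribution for every $n$.
\item[(b)] If $m\le p+d+1$, there are $\Pi_0$ and $\Pi_1$, with $d(\Pi_0)=d$ and $d(\Pi_1)=d+1$, under which every invariant statistic has the same distribution.
\item[(c)] If $m\ge r+d+2$, there is a level $\alpha$ test of $H_d$ that is consistent against every $\Pi$ with $d(\Pi)>d$. If also $m\ge p+d+2$, it can be chosen invariant.
\end{enumerate}
\end{theorem}

The first threshold does not involve $p$, so the dimension can be learned even when every cluster has fewer observations than predictors. In the simulation design of \citet{nghiem2024}, where $p=7$ and $r=4$, invariant tests of $H_1$ and $H_2$ need 10 and 11 observations per cluster, while unrestricted tests need 7 and 8.

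\section{Mixed predictors and departures from the model}\label{sec:ext}

\citet{nghiem2024} also allow $q$ binary covariates to enter the mean of $\bX_{ij}$ linearly. If these are time-invariant they are absorbed in $\bm\mu_i$, and Section~\ref{sec:test} applies unchanged to the dimension for the continuous predictors. If they vary with time, we regress them out of $\bX_{ij}$ and $\mathbf f_{ij}$ within each cluster and replace $m_i$ by $m_i-q$, provided the combined design has full column rank.

The moment condition also survives a wrong basis and, after rescaling, non-normal errors. Let $\mathbf S$ be the centered matrix of sums of squares and products of the predictors in a cluster.

\begin{proposition}\label{prop:robust}
Assume \eqref{eq:size}. Suppose that, conditionally on the responses and possibly on further variables, $\bX_j=\bm\mu+\bGamma\bv_j+\bm\varepsilon_j$. Here $\bGamma$ has fewer than $k$ columns, the $\bv_j$ are arbitrary fixed vectors, and the $\bm\varepsilon_j$ are independent with mean zero and a common, possibly singular, covariance matrix. Suppose $\mathbf S$ is almost surely nonsingular. Then $\det(\mathbf S)\,T_k$ has conditional mean zero. If the errors are normal, so does $T_k$.
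\end{proposition}

Conditioning on the sufficient predictors shows that this covers every forward model $y_{ij}=g_i(\bm\Theta_i^\T\bX_{ij},\epsilon_{ij})$ in which $\bm\Theta_i$ has $d$ columns, the predictors are independent and identically normal within a cluster, and the $\epsilon_{ij}$ are independent of them. The test in Corollary~\ref{cor:test}(a) keeps its level there, with unknown cluster-specific links $g_i$.

\section{Discussion}\label{sec:disc}

The structural dimension in random effects SDR can be determined without fitting, or even specifying, the random effects distribution. The computation is one canonical correlation analysis per cluster.

Our tests are valid in the RPFC model, but the lower bounds of Section~\ref{sec:opt} concern the larger model \eqref{eq:model} that underlies the separate information criteria. Procedures that exploit a common $\bC$ or matrix normal random effects may do better when those assumptions hold. The alternatives constructed for Theorems~\ref{thm:sharp} and~\ref{thm:size} let the dimension vary between clusters, unlike those for Theorem~\ref{thm:rate}, and we have not determined whether the cluster size thresholds fall when a common dimension is assumed. We report no numerical study. Serially correlated errors and a growing number of predictors remain open.

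\appendix
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

\section{Background}

\paragraph{Canonical form.}
Fix a cluster, with $m\times p$ predictor matrix $\bX$, and put $M=m-1$ and $\nu=M-r$. Choose an $m\times M$ matrix $\mathbf O$ whose columns are orthonormal and orthogonal to the vector of ones, with the first $r$ equal to $\bF(\bF^\T\bF)^{-1/2}$. Then $\bZ=\mathbf O^\T\bX$ is independent of the cluster mean and has independent rows $\bz_c\sim N_p(\bb_c,\bDelta)$. Its first $r$ rows $\bZ_1$ have mean $\bXi=(\bF^\T\bF)^{1/2}\bB^\T$, and its last $\nu$ rows $\bZ_2$ have mean zero. The matrix $\bXi$ can be any $r\times p$ matrix, and its rank is the structural dimension.

Invariant statistics depend on a cluster only through $[\bZ]$. For $M\ge p$, the nonzero $\rho_j^2$ are the nonzero eigenvalues of $\bR=\bZ_1(\bZ^\T\bZ)^{-1}\bZ_1^\T$. These are unchanged if we rotate the first $r$ rows of $\bZ$ or multiply $\bZ$ on the right by a nonsingular matrix. In finding their distribution we may therefore assume
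\begin{equation}\label{eq:diag}
\bDelta=\bI_p,\qquad\bb_c=\lambda_c^{1/2}\bu_c\ \text{ for }c\le\min(p,r),\qquad\bb_c=\bm0\ \text{ otherwise},
\end{equation}
where $\bu_c$ denotes the $c$th standard basis vector.

\paragraph{Mixed discriminants.}
For symmetric $p\times p$ matrices, let $D(\bA_1,\dots,\bA_p)$ be the coefficient of $x_1\cdots x_p$ in $\det(\sum_lx_l\bA_l)$. It is symmetric and multilinear, and
\[
D(\bv_1\bv_1^\T,\dots,\bv_p\bv_p^\T)=\det(\bv_1,\dots,\bv_p)^2 .
\]
Expanding each argument into rank-one terms gives three facts. Replacing every $\bA_l$ by $\bK\bA_l\bK^\T$ multiplies $D$ by $\det(\bK)^2$. On positive semidefinite arguments, $D$ is nonnegative and nondecreasing in each. Finally, $D=0$ if $k$ of the arguments have their column spaces in one subspace of dimension less than $k$. Our use of multilinearity to take expectations of independent rank-one matrices follows \citet{mss2015}.

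\paragraph{Random subspaces.}
If $\mathcal U$ is a uniformly distributed $q$-dimensional subspace of $\mathbb R^M$ and $\bm\Omega$ is positive definite, then $\bm\Omega^{1/2}\mathcal U$ has density
\begin{equation}\label{eq:macg}
\det(\bm\Omega)^{-q/2}\det(\bA^\T\bm\Omega^{-1}\bA)^{-M/2}
\end{equation}
at $[\bA]$, where $\bA^\T\bA=\bI_q$, relative to the uniform distribution \citep{chikuse1990}.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:ic}}

Take the RPFC model of dimension $w$ with $\bDelta=\bI_p$ and $\bC=\lambda^{1/2}(\bI_w,\bm0)$, so that $\lambda_{i1}=\dots=\lambda_{iw}=\lambda$. The variables $-m\log(1-\rho_{i,d+1}^2)$ are independent and identically distributed; call their mean $\zeta_w(\lambda)$. They lie between zero and $m\{\log\det(\bZ^\T\bZ)-\log\det(\bZ_2^\T\bZ_2)\}$. Since $\nu\ge p$, this bound has bounded second moment for bounded $\lambda$. Hence $\zeta_{d+1}(\lambda)\to\zeta_0<\infty$ as $\lambda\to0$, where $\zeta_0$ is the mean when there is no signal.

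Let $b_n=\{\kappa_n(d+1)-\kappa_n(d)\}/n$. By the law of large numbers, consistency in all these models would give
\[
\sup_{\lambda>0}\zeta_d(\lambda)\le\liminf b_n\le\limsup b_n\le\inf_{\lambda>0}\zeta_{d+1}(\lambda)\le\zeta_0 .
\]
We show that the left-hand side exceeds $\zeta_0$. Let $\rho_*$ be the largest canonical correlation in the signal-free problem with $(M,p,r)$ replaced by $(M-d,p-d,r-d)$, and put $\zeta_*=E\{-m\log(1-\rho_*^2)\}$. Under \eqref{eq:diag} with $w=d$ and $\lambda\to\infty$, the space $[\bZ]$ converges to the direct sum of the first $d$ coordinate axes and the column space of the lower right $(M-d)\times(p-d)$ block. So $\rho_{d+1}$ converges to a copy of $\rho_*$, and Fatou's lemma gives $\sup_\lambda\zeta_d(\lambda)\ge\zeta_*$.

With no signal, let $\mathcal N$ be the null space of the first $d$ rows of $\bZ$. The Courant--Fischer theorem gives
\[
\rho_{d+1}^2\le\max_{\bm0\ne\bv\in\mathcal N}\|\bZ_1\bv\|^2/\|\bZ\bv\|^2 ,
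\]
and conditioning on those rows shows that the right-hand side is distributed as $\rho_*^2$. Suppose the rows of $\bZ_1$ are $\bu_1/2,\dots,\bu_d/2,\bu_{d+1}$ followed by zeros, and $\bZ_2^\T\bZ_2=\bI_p$. The two sides then equal $1/5$ and $1/2$, and both are continuous there. The inequality is thus strict with positive probability, so $\zeta_0<\zeta_*$. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

\emph{Step 1: $T_k$ is an average of paired differences.} For a subset $S\subset\{1,\dots,M\}$ of size $p$, let $\bZ_S$ consist of the corresponding rows. Put $w_S=\det(\bZ_S)^2/\det(\bZ^\T\bZ)$ and $x_S=|S\cap\{1,\dots,r\}|$. By the Cauchy--Binet formula,
\[
\sum_Sw_S(1+t)^{x_S}=\frac{\det(\bZ^\T\bZ+t\bZ_1^\T\bZ_1)}{\det(\bZ^\T\bZ)}=\sum_jt^je_j(\bR).
\]
So the $w_S$ are probabilities, and $\sum_Sw_S\,\ff{(x_S)}j=j!\,e_j(\bR)$.

Let $a$ range over ordered $k$-tuples of distinct elements of $\{1,\dots,r\}$, and $b$ over those of $\{r+1,\dots,M\}$. Expanding the product gives, with $x=x_S$,
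\begin{equation}\label{eq:hahn}
\ave_{a,b}\prod_{l=1}^k(1_{a_l\in S}-1_{b_l\in S})=\sum_{l=0}^k(-1)^{k-l}\binom kl\frac{\ff xl\,\ff{(p-x)}{k-l}}{\ff rl\,\ff\nu{k-l}} .
\end{equation}
Two forms of the Chu--Vandermonde identity are
\[
\ff xl\,\ff{(p-x)}{k-l}=\sum_{j=l}^k(-1)^{j-l}\binom{k-l}{j-l}\ff xj\,\ff{(p-j)}{k-j},\qquad
\sum_{l=0}^j\frac{\binom jl}{\ff rl\,\ff\nu{k-l}}=\frac{\ff{(M-k+1)}j}{\ff rj\,\ff\nu k}.
\]
They turn \eqref{eq:hahn} into $\sum_j(-1)^{k-j}\binom kj\ff{(m-k)}j\,\ff{(p-j)}{k-j}\,\ff xj/(\ff rj\,\ff\nu k)$. Comparing with \eqref{eq:T},
\begin{equation}\label{eq:rep}
T_k=\ave_{a,b}\sum_Sw_S\prod_{l=1}^k(1_{a_l\in S}-1_{b_l\in S}),
\end{equation}
so $|T_k|\le1$. Only sets containing exactly one member of each pair $\{a_l,b_l\}$ contribute. Therefore
\begin{equation}\label{eq:md}
\det(\bZ^\T\bZ)\,T_k=\ave_{a,b}\sum_JD\big\{(\bz_{a_l}\bz_{a_l}^\T-\bz_{b_l}\bz_{b_l}^\T)_{l\le k},\,(\bz_c\bz_c^\T)_{c\in J}\big\},
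\end{equation}
where $J$ ranges over subsets of size $p-k$ of the $M-2k$ unpaired indices.

\emph{Step 2: an integral formula.} Take $\bDelta=\bI_p$, and for now let all $M$ means $\bb_c$ be arbitrary. We have
\[
\det(\bZ^\T\bZ)^{-1}=(2\pi)^{-p}\int_{\mathbb R^{p\times2}}\prod_{c=1}^M\exp(-\|\bU^\T\bz_c\|^2/2)\,d\bU .
\]
Let $\bK=(\bI_p+\bU\bU^\T)^{-1}$. Multiplying the $N(\bb,\bI_p)$ density by $\exp(-\|\bU^\T\bz\|^2/2)$ gives $\det(\bK)^{1/2}\exp\{-\bb^\T(\bI_p-\bK)\bb/2\}$ times the $N(\bK\bb,\bK)$ density. The latter has second moment matrix $\bK(\bb\bb^\T+\bK^{-1})\bK$. The reweighted rows are still independent, and their common covariance cancels in each pair. By \eqref{eq:md}, multilinearity and Fubini's theorem, which applies because $|T_k|\le1$,
\begin{equation}\label{eq:int}
E(T_k)=\ave_{a,b}\int\omega(\bU)\sum_JD\big\{(\bb_{a_l}\bb_{a_l}^\T-\bb_{b_l}\bb_{b_l}^\T)_{l\le k},\,(\bb_c\bb_c^\T+\bK^{-1})_{c\in J}\big\}\,d\bU,
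\end{equation}
where $\omega(\bU)=(2\pi)^{-p}\det(\bK)^{(M+4)/2}\exp\{-\sum_c\bb_c^\T(\bI_p-\bK)\bb_c/2\}$. If the $\bb_c$ span fewer than $k$ dimensions, the integrand vanishes. This proves (a).

\emph{Step 3: the lower bound.} Assume \eqref{eq:diag} and write $\lambda_I=\prod_{c\in I}\lambda_c$. Then \eqref{eq:int} becomes $E(T_k)=\binom rk^{-1}\sum_I\lambda_I\phi_I(\bm\lambda)$. The sum is over subsets of $\{1,\dots,\min(p,r)\}$ of size $k$, and
\[
\phi_I(\bm\lambda)=\int\omega(\bU)\sum_JD\big\{(\bu_c\bu_c^\T)_{c\in I},\,(\bb_c\bb_c^\T+\bK^{-1})_{c\in J}\big\}\,d\bU\ge0 .
\]
Keep only $I=\{1,\dots,k\}$. Use $\bK^{-1}\succeq\bI_p$, and expand according to the set $L\subset J$ of arguments in which $\bb_c\bb_c^\T$ is chosen. The sum over $J$ is at least
\[
\sum_{L\subset\{k+1,\dots,p\}}\lambda_L\,\ff{(M-2k-|L|)}{p-k-|L|}\ \ge\ \prod_{c=k+1}^p(m-p-k+\lambda_c),
\]
since every factor in the falling factorial is at least $m-p-k\ge1$. Next, $\det(\bK)\ge\exp\{-\tr(\bU\bU^\T)\}$ and $\bI_p-\bK\preceq\bU\bU^\T$. A Gaussian integral then gives $\int\omega\ge\prod_{c\le p}(m+3+\lambda_c)^{-1}$. Part (b) follows because $(m-p-k+\lambda)/(m+3+\lambda)$ increases in $\lambda$.

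\emph{Step 4: weak signals.} Let $\bU_2$ be the last $p-k$ rows of $\bU$. By symmetry, for every $I$,
\[
\phi_I(\bm0)=\ff{(M-2k)}{p-k}\,(2\pi)^{-p}\int\det(\bI_2+\bU^\T\bU)^{-(M+4)/2}\det(\bI_2+\bU_2^\T\bU_2)\,d\bU .
\]
For a positive definite $2\times2$ matrix $\bA$ and $s>2$,
\[
(2\pi)^{-1}\int_{\mathbb R^2}\det(\bA+\bv\bv^\T)^{-s/2}d\bv=\det(\bA)^{-(s-1)/2}/(s-2).
\]
Integrating out the rows of $\bU$ in order gives
\[
\phi_I(\bm0)=\frac{\ff{(M-2k)}{p-k}}{\ff{(M+2)}k\,\ff{(M-k)}{p-k}}=\binom rk\gamma .
\]
Since $\bb_c\bb_c^\T+\bK^{-1}\preceq(1+\lambda_1)\bK^{-1}$, the integrand of $\phi_I(\bm\lambda)$ is at most $(1+\lambda_1)^p$ times that of $\phi_I(\bm0)$. This bound and dominated convergence give (c). \qed

\subsection{Proof of Corollaries \ref{cor:test} and \ref{cor:est}}

For independent $T_i\in[-1,1]$, constants $s_i$ and $x>0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
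P\Big\{\sum_is_i(T_i-ET_i)\ge x\Big\}\le\exp\Big\{-x^2\Big/\Big(2\sum_is_i^2\Big)\Big\}.
\end{equation}
Together with Theorem~\ref{thm:mean}(a), this proves Corollary~\ref{cor:test}(a) and the bound on $P(\widehat d>d^*)$. For bounded cluster sizes, Theorem~\ref{thm:mean}(b) gives $E(T_{ik})\ge c\prod_{j\le k}\min(\lambda_{ij},1)$ for some $c>0$. Corollary~\ref{cor:test}(c) and the consistency of $\widehat d$ now follow from \eqref{eq:hoef} and $\sum_iT_{ik}^2\le n$.

For Corollary~\ref{cor:test}(b), we show that $E(T_k^2)$ is bounded away from zero on $H_d$ for each $m$. Under \eqref{eq:diag}, rescale column $c\le d$ of $\bZ$ to the form $\sin(\theta_c)\bu_c+\cos(\theta_c)\bm\xi_c$, with $\bm\xi_c$ standard normal. This does not change $T_k$, and extends the family to the compact set $\bm\theta\in[0,\pi/2]^d$. For each $\bm\theta$ the matrix has full column rank almost surely, so $E(T_k^2)$ is continuous in $\bm\theta$. Its support contains $(\bu_1,\dots,\bu_p)$. At that matrix only $S=\{1,\dots,p\}$ has weight in \eqref{eq:rep}. Every product is then nonnegative, and the one with $a=(1,\dots,k)$ and $b=(M-k+1,\dots,M)$ equals one. So $E(T_k^2)>0$ for all $\bm\theta$, and compactness gives the claim.

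Along any sequence of null parameters, Lyapunov's theorem now applies to $\sum_iT_{ik}$, and Chebyshev's inequality gives $\sum_iT_{ik}^2/\sum_iE(T_{ik}^2)\to1$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $s_i=\prod_{j\le k}\min(t_{ij},1)$, so that $Q_n=\sum_is_i^2$.

\emph{Upper bound.} Put $m_0=\max(p,r)+k+1$ and keep only the first $m_0-1$ rows of $\bZ$ in each cluster. These form the canonical data of a cluster of size $m_0$ with the same $\bm\lambda_i$. By Theorem~\ref{thm:mean}, the resulting statistic $T_i^\circ$ has mean zero on $H_d$, and mean at least $c_0s_i$ on $\mathcal A$, where $c_0=\binom rk^{-1}(m_0+4)^{-p}$. Reject when $\sum_is_iT_i^\circ>c_0Q_n/2$. By \eqref{eq:hoef}, each error probability is at most $\exp(-c_0^2Q_n/8)$.

\emph{Lower bound.} We compare two mixtures, as is standard in minimax testing \citep{ingster2003}, and hide the rank in the parity of a collection of signs. Parity is used for a similar purpose in streaming lower bounds for matrix spectra \citep{li2016}.

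Take $\bm\mu_i=\bm0$ and $\bDelta_i=\bI_p$, and consider one cluster. Given signs $\eta_1,\eta_1',\dots,\eta_k,\eta_k'$, let $\bH$ be the $k\times k$ matrix with $H_{jj}=\eta_j$, $H_{j,j+1}=\eta_j'$ and zeros elsewhere, with indices modulo $k$. These $2k$ positions are distinct because $k\ge2$. Let $\bXi$ have upper left block $\diag(\sigma_1,\dots,\sigma_k)\bH$ and zeros elsewhere, where $\sigma_j=k\,t_{ij}^{1/2}/2$.

We can write $\bH=\diag(\bm\eta)(\bI_k+\mathbf P)$, where $\mathbf P$ is a signed cyclic permutation matrix. It is orthogonal, and its eigenvalues are the $k$th roots of $\chi=\prod_j\eta_j\eta_j'$. If $\chi=(-1)^k$, then $-1$ is a simple eigenvalue and $\rank\bXi=d$. Otherwise every singular value of $\bH$ is at least $2\sin\{\pi/(2k)\}\ge2/k$. In that case $\rank\bXi=d+1$ and $\lambda_{ij}\ge t_{ij}$ for all $j\le k$.

Let $\bar P$ be the distribution of $\bZ$ when the signs are independent and uniform, and let $P_\pm$ be its distribution given $\chi=\pm1$. Under $\bar P$ the signs are conditionally independent given $\bZ$. A sign attached to an entry $z$ with amplitude $\sigma$ has conditional mean $\tanh(\sigma z)$. By Bayes' rule, $dP_\pm/d\bar P=1\pm\tau$, where $\tau$ is the product of these $2k$ independent hyperbolic tangents. For standard normal $\xi$, Jensen's inequality gives
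\[
\bar E\tanh^2(\sigma z)=1-e^{-\sigma^2/2}E\{1/\cosh(\sigma\xi)\}\le1-e^{-\sigma^2}.
\]
The Hellinger affinity of $P_+$ and $P_-$ therefore satisfies
\[
\bar E(1-\tau^2)^{1/2}\ge1-\bar E(\tau^2)\ge1-v_i,\qquad v_i=\prod_{j=1}^k(1-e^{-k^2t_{ij}/4})^2\le(k/2)^{4k}s_i^2 .
\]
Since $t_{ik}\le1$, we have $v_i\le v^*=(1-e^{-k^2/4})^2<1$, and so $1-v_i\ge\exp\{-v_i/(1-v^*)\}$.

Drawing the signs independently across clusters gives one prior on $H_d$ and one on $\mathcal A$. The two mixtures have squared affinity at least $\exp(-CQ_n)$, and hence total variation distance at most $\{1-\exp(-CQ_n)\}^{1/2}$. The risk $\mathcal R_n$ is at least one minus this distance. \qed

\subsection{A lemma on random matrices of different ranks}

The next two proofs rest on the fact that compressions to $k-1$ dimensions do not reveal whether a random $k\times k$ matrix is singular.

\begin{lemma}\label{lem:corner}
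For every $k\ge1$ there are distributions $\pi_0$ and $\pi_1$ on $k\times k$ matrices $\bm0\preceq\bG\preceq\bI_k/2$, both invariant under orthogonal conjugation, with the following properties. First, $\pi_0(\rank\bG=k-1)=1$ and $\pi_1(\rank\bG=k)>0$. Second, $\bA^\T\bG\bA$ has the same distribution under both, for every fixed matrix $\bA$ with $k$ rows and rank less than $k$.
\end{lemma}

\begin{proof}
For $k=1$, take point masses at $0$ and $1/2$. Otherwise put $d=k-1$. Let $\bY$ be the upper left $k\times d$ block of a Haar orthogonal matrix of order $2d+1$, and $\bY'$ the upper left $k\times(d+2)$ block of one of order $2d+3$. Let $\pi$ and $\pi'$ be the distributions of $\bG=\bY\bY^\T$ and $\bY'\bY'^\T$. They are conjugation invariant, and have ranks $d$ and $k$ almost surely.

If $\mathbf L$ is a $d\times s$ block of a Haar orthogonal matrix of order $s+s'$, with $s,s'\ge d$, then $\mathbf x=\mathbf L\mathbf L^\T$ has the matrix beta density, proportional to $\det(\mathbf x)^{(s-d-1)/2}\det(\bI_d-\mathbf x)^{(s'-d-1)/2}$ on $\bm0\prec\mathbf x\prec\bI_d$ \citep[Theorem 3.3.1]{muirhead1982}. So the upper left $d\times d$ corner $\mathbf x$ has density proportional to $\det(\mathbf x)^{-1/2}$ under $\pi$, and to $\det(\mathbf x)^{1/2}$ under $\pi'$.

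Let $\bY_1$ be the first $d$ rows of $\bY$ and $\mathbf y^\T$ the last. Given the first $d$ rows of the Haar matrix, the next row is uniform on the unit sphere of their orthogonal complement. Hence $E(\mathbf y\mathbf y^\T\mid\bY_1)=(\bI_d-\bY_1^\T\bY_1)/k$. Now $e_j(\bG)=e_j(\bY_1^\T\bY_1+\mathbf y\mathbf y^\T)$ is affine in $\mathbf y\mathbf y^\T$, and $\bY_1^\T\bY_1$ has the same eigenvalues as $\mathbf x$. With $e_{-1}=0$, this gives
\[
E\{e_j(\bG)\mid\mathbf x\}=e_j(\mathbf x)+\frac{(d-j+1)e_{j-1}(\mathbf x)-je_j(\mathbf x)}k=\frac{k-j}k\{e_j(\mathbf x)+e_{j-1}(\mathbf x)\}.
\]
By telescoping, $\psi(\bG)=\sum_{j=0}^d(-1)^{d-j}\{k/(k-j)\}e_j(\bG)$ has conditional mean $\det(\mathbf x)$.

Let $c=E_\pi\det(\mathbf x)>0$. The signed measure $\psi\,\pi$ and the measure $c\,\pi'$ have the same corner marginal. So do the positive measures $\psi^+\pi$ and $\psi^-\pi+c\,\pi'$, which therefore have equal mass. Normalize them and halve $\bG$ to obtain $\pi_0$ and $\pi_1$. If $\rank\bA<k$, a rotation makes the last row of $\bA$ zero, and then $\bA^\T\bG\bA$ depends only on the corner.
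\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Attainment.} The proof of Corollary~\ref{cor:test} shows $\sigma_0>0$. Along any sequence in $\mathcal A_n(h)$, we have $E(T_{ik})\to0$ and $E(T_{ik}^2)\to\sigma_0^2$ uniformly in $i$. Thus $n^{-1}\sum_iT_{ik}^2\to\sigma_0^2$ in probability, and $n^{-1/2}\sum_i(T_{ik}-ET_{ik})$ is asymptotically $N(0,\sigma_0^2)$. Theorem~\ref{thm:mean}(c) gives $n^{-1/2}\sum_iE(T_{ik})\ge h\gamma+o(1)$. So the power of $W_n$ is at least $\Phi(h\gamma/\sigma_0-z_\alpha)+o(1)$.

\emph{Least favorable priors.} We construct two priors whose likelihood ratio is, to first order, a linear function of $T_k$. Take $\bDelta=\bI_p$, and let $E_0$ denote expectation with no signal. For an $r\times r$ matrix $\bm0\preceq\bPsi\prec\bI_r$ of rank at most $k$, let $\Pi_{\bPsi}$ make the columns of $\bXi$ independent $N_r\{\bm0,(\bI_r-\bPsi)^{-1}-\bI_r\}$. Then $\rank\bXi=\rank\bPsi$ almost surely. By \eqref{eq:macg}, the marginal density of $[\bZ]$ is
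\[
\det(\bI_r-\bPsi)^{p/2}\det(\bI_r-\bPsi\bR)^{-M/2}.
\]

For $1\le j\le k$, let $\varpi_j=\pi_1-\pi_0$ be the signed measure given by Lemma~\ref{lem:corner} in dimension $j$. The function $\mathbf x\mapsto\int\det(\bI_j-\bG\mathbf x)^{-M/2}\varpi_j(d\bG)$ of a symmetric matrix is analytic near zero and conjugation invariant. By the lemma, it vanishes at singular positive semidefinite $\mathbf x$. Restricted to diagonal matrices it is thus divisible by each entry, so it equals $\det(\mathbf x)\{\text{const}+O(\|\mathbf x\|)\}$.

Let $\bV$ be a uniform semi-orthogonal $r\times j$ matrix, so that $E_{\bV}\det(\bV^\T\bR\bV)=e_j(\bR)/\binom rj$. For small $\epsilon>0$, define the signed prior
\[
\Lambda_j=\int\det(\bI_j-\epsilon\bG)^{-p/2}\,E_{\bV}\big(\Pi_{\epsilon\bV\bG\bV^\T}\big)\,\varpi_j(d\bG).
\]
It induces on $[\bZ]$ a signed density $c_j\epsilon^je_j(\bR)+O(\epsilon^{j+1})$, with a constant $c_j$ and a uniform remainder. Let $\Lambda_0$ be the point mass at zero, with $c_0=1$.

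Integrate $T_j$ against this density. By Theorem~\ref{thm:mean}(a), the part coming from $\pi_0$ contributes zero. Under the part coming from $\pi_1$, the ratio $\lambda_j/\epsilon$ exceeds a positive constant with probability bounded below. By Theorem~\ref{thm:mean}(b), that part contributes at least a positive multiple of $\epsilon^j$. Hence $c_jE_0\{T_je_j(\bR)\}>0$, and in particular $c_j\ne0$. Integrating $T_k$ instead gives $E_0\{T_ke_j(\bR)\}=0$ for $j<k$. Write \eqref{eq:T} as $T_k=\sum_ja_je_j(\bR)$, where $a_k>0$. Then $a_kE_0\{T_ke_k(\bR)\}=\sigma_0^2$, so $c_k>0$.

The signed prior $\sum_{j=0}^k(a_j/c_j)\epsilon^{k-j}\Lambda_j$ induces the density $\epsilon^kT_k+O(\epsilon^{k+1})$. Split each $\varpi_j$ into $\pi_1$ and $-\pi_0$, and group the terms by sign to write this prior as $\Lambda^+-\Lambda^-$. Since $b=a_k/c_k>0$, the measure $\Lambda^-$ is carried by matrices of rank at most $d$. Both measures have mass $b+O(\epsilon)$, and their masses differ by $O(\epsilon^{k+1})$ because $E_0(T_k)=0$. After normalization, they induce probability densities $g_+$ and $g_-$ with
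\[
g_-=1+O(\epsilon),\qquad g_+-g_-=\epsilon^kT_k/b+O(\epsilon^{k+1}).
\]

\emph{The bound.} Fix $\theta>h\gamma/\sigma_0^2$, choose $\epsilon^k=b\theta n^{-1/2}$, and draw the clusters independently. Then $g_+/g_-=1+n^{-1/2}\{\theta T_k+O(\epsilon)\}$, and this ratio has mean exactly one under $g_-$. The log-likelihood ratio of the $n$ clusters is therefore asymptotically $N(-\theta^2\sigma_0^2/2,\theta^2\sigma_0^2)$ under $g_-$. By the Neyman--Pearson lemma and Le Cam's third lemma, the power of $\varphi_n$ under $g_+$ is at most $\Phi(\theta\sigma_0-z_\alpha)+o(1)$.

It remains to check that the normalized $\Lambda^+$ concentrates on $\mathcal A_n(h)$. Under it, $\lambda_{i1}/\epsilon$ is stochastically bounded by a $\chi^2_{pr}$ variable, so $\max_i\lambda_{i1}=O_p(\epsilon\log n)=o_p(1/\log n)$. By Theorem~\ref{thm:mean}(c), the mean of $T_k$ under $g_+$ is $\gamma E\{e_k(\bm\lambda)\}+o(\epsilon^k)$. It also equals $n^{-1/2}\{\theta\sigma_0^2+o(1)\}$, since the mean under $g_-$ is zero. As $e_k(\bm\lambda)$ has variance $O(1/n)$, we obtain $n^{-1/2}\sum_ie_k(\bm\lambda_i)\to\theta\sigma_0^2/\gamma>h$ in probability. Letting $\theta$ decrease to $h\gamma/\sigma_0^2$ completes the proof. \qed

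\subsection{Proof of Theorem \ref{thm:size}}

Here $\bXi=\bB^\T$. In (a) and (b) we take $\bm\mu=\bm0$, and $\pi_0,\pi_1$ are those of Lemma~\ref{lem:corner} with $k=d+1$.

(a) For $l=0,1$, draw $\bG$ from $\pi_l$ and pad it with zeros to a $p\times p$ matrix $\bPsi$. Put $\bDelta=\bI_p-\bPsi$, and let the columns of $\bB$ be independent $N_p(\bm0,\bPsi)$. Then $\rank\bB=\rank\bG$, since $r\ge k$. Given $\bG$, the matrix $\bZ_1$ is standard normal and independent of $\bZ_2$. The characteristic function of $\bZ_2^\T$ at a $p\times\nu$ matrix $\bA$ is
\[
\exp\{-\tr(\bA^\T\bA)/2+\tr(\bA^\T\bPsi\bA)/2\}.
\]
Because $\nu\le d$, this has the same mean under $\pi_0$ and $\pi_1$. So $\bZ$ has the same distribution under both. To match the cluster mean as well, add to $\bm\mu$ a conditionally independent $N_p(\bm0,\bPsi/m)$ vector. Given $\bG$, the cluster mean is then $N_p(\bm0,\bI_p/m)$ and independent of $\bZ$. The full data therefore have the same distribution.

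(b) Let $q=M-p\le d$. If $q\le0$, then $[\bZ]=\mathbb R^M$ almost surely and there is nothing to prove. Otherwise, draw $\bG$ from the distribution proportional to $\det(\bI_k+\bG)^{-q/2}\pi_l(d\bG)$, and pad it with zeros to an $M\times M$ matrix $\bPsi$. Put $\bDelta=\bI_p$, and let the columns of $\bXi$ be independent centered normal vectors whose covariance is the upper left $r\times r$ block of $\bPsi$. Then $\rank\bXi=\rank\bG$, since $p\ge k$.

Given $\bG$, the columns of $\bZ$ are independent $N_M(\bm0,\bI_M+\bPsi)$. So $[\bZ]^\perp$ is the image of a uniform $q$-dimensional subspace under $(\bI_M+\bPsi)^{-1/2}$. By \eqref{eq:macg}, its marginal density at $[\bA]$ is proportional to
\[
\int\det(\bI_q+\bA^\T\bPsi\bA)^{-M/2}\,\pi_l(d\bG).
\]
Since $q\le d$, this does not depend on $l$. The two densities are proportional, and hence equal.

(c) If $m\ge\max(p,r)+d+2$, use Corollary~\ref{cor:test}(a). When $d(\Pi)>d$, the $T_{ik}$ are independent and identically distributed with positive mean, so the test is consistent. If only $m\ge r+d+2$, first replace $\bX_{ij}$ by $\bA_i^\T\bX_{ij}$, where the $\bA_i$ are independent standard normal $p\times k$ matrices. The new data follow \eqref{eq:model} with $k$ predictors and, almost surely, with dimensions $\min(d_i,k)$. Since $k\le r$, Condition~\ref{c1} now holds and the same argument applies. \qed

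\subsection{Proof of Proposition \ref{prop:robust}}

All the means $\bb_c$ lie in $[\bGamma]$, although those with $c>r$ need not vanish. Formula \eqref{eq:int} allows this, and gives $E(T_k)=0$ for normal errors with nonsingular covariance. In the singular case, add independent $N_p(\bm0,\epsilon\bI_p)$ noise and let $\epsilon\to0$. The conclusion persists because $T_k$ is bounded and is continuous wherever $\mathbf S=\bZ^\T\bZ$ is nonsingular.

For normal errors, taking expectations directly in \eqref{eq:md} gives $E\{\det(\mathbf S)T_k\}=0$. In general, $\det(\mathbf S)e_j(\bR)$ is the coefficient of $t^j$ in $\det\{\bX^\T(\mathbf O\mathbf O^\T+t\mathbf P_F)\bX\}$, where $\mathbf P_F$ is the projection on $[\bF]$. By the Cauchy--Binet formula, this polynomial has degree at most two in each row of $\bX$. As in \citet{marcus2022}, its expectation then depends only on the first two moments of the independent rows, and so agrees with the normal case. \qed

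\end{document}
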